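# A Sharp Threshold for Equilibrium Uniqueness in Stochastic Games of Computational Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic game of Dhamal et al., in which players arrive, depart, and invest computational power alongside fixed players of positive power. Its Markov perfect equilibria (MPE) are known when costs are linear and the rate of solving the problem is either linear in power or independent of it. We analyze nonlinear versions, in pure stationary strategies, for any finite set of heterogeneous players and arbitrary, possibly state-dependent, arrival and departure rates. We first consider players who search separately, at bounded rates. The MPE exists and is unique if each player's cost, as a function of its solving rate, is a linear term (with slope different from the reward) plus a term whose $7/8$-th power is convex. This contains the known threshold policy, and $7/8$ cannot be replaced by any larger exponent. We then consider a pooled solving rate proportional to the $\alpha$-th power of the total investment, with linear costs. Here the MPE exists and is unique for $0\le\alpha\le3/4$, while for $7/8<\alpha<1$ uniqueness can fail under state-dependent departure rates.

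## 1 Introduction

A participant in a distributed computing system pays for the power it supplies, and competes for a reward with whoever else is online. Since participants come and go, its best investment may depend on the competition it expects later.

Dhamal et al. [1] modeled this as a stochastic game and solved two cases with linear costs. If the solving rate is proportional to power, a player invests everything or nothing, according to a threshold on its cost [1, Prop. 2]. If the rate is independent of power, players play a static contest in each state [1, Prop. 3]. In both cases, arrivals and departures have no effect on the strategies. The authors pose nonlinear rates and costs as a direction for further study.

With nonlinear returns, the states no longer decouple, and a player's investment depends on its continuation utility. In this paper, we ask when the game still has exactly one equilibrium, whatever the population and its dynamics. We obtain three results.

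1. For separate search with bounded rates, the MPE is unique if each cost has the form $b_iy+k_i(y)^{8/7}$, where $y$ is the solving rate, $k_i$ is convex and non-negative with $k_i(0)=0$, and $b_i\ge0$ differs from the reward (Theorem 1). The case $k_i=0$ is the threshold policy of [1].
2. For a pooled rate with exponent $\alpha\in[0,3/4]$ and linear costs, the MPE is unique (Theorem 2). The case $\alpha=0$ is the second result of [1].
3. The exponent in the first result is optimal, even with two players and constant arrival and departure rates. The second result cannot extend beyond $7/8$ when rates may depend on the state (Theorem 3).

### 1.1 Preliminaries

**Markov Perfect Equilibrium.** In a stochastic game [2], a *policy* assigns an action to every state. An MPE is a profile of policies in which no player can raise its expected utility, from any state, by changing its policy. As in [1], policies are pure and stationary throughout.

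**Brouwer Degree.** We use the following standard facts [3, Ch. 1]. Let $\Omega$ be a bounded open subset of a Euclidean space. A continuous map $f$ from $\overline\Omega$ to that space, with no zero on $\partial\Omega$, has an integer degree.

- The degree is invariant under homotopies with no zero on $\partial\Omega$.
- It equals 1 for the identity if $0\in\Omega$.
- If the zeros are finitely many, it is the sum of their indices, where the index is the degree on a small ball around the zero.
- At a zero where $f$ is $C^1$ and $\det Df\ne0$, the index is the sign of $\det Df$.

### 1.2 Related Work

The two cases of [1] were developed in the journal articles [4], for a rate proportional to power, and [5], for volunteer computing. Lajeunesse and Scolnik [6] add fees, delays and hardware efficiencies to the constant-rate case. Arnosti and Weinberg [7] study a static mining contest with asymmetric costs. Bar-On et al. [8] study one with convex costs, in which some units of power may be free.

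With a fixed set of players, our Scenario 1 is a patent race of the type introduced by Lee and Wilde [9], whose stability was studied by Nti [10]. Szidarovszky and Okuguchi [11] prove uniqueness in static contests with decreasing returns. For other dynamic games, Doraszelski and Satterthwaite [12] establish existence of MPE in industry dynamics, and Blevins and Jeong [13] study uniqueness and multiplicity in continuous-time discrete games.

We borrow several ideas. Counting equilibria by their indices follows Kolstad and Mathiesen [14], and describing a contest by shares follows [11], [15]. The monotone iteration of Section 3 is standard for games with complementarities [16]. The norm in Lemma 3 is in the spirit of Barabanov's extremal norms for switched linear systems [17]. To our knowledge, the uniqueness conditions below, and the threshold $7/8$, have not appeared before.

## 2 Our Model

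Let $\mathcal U$ be a set of $n$ strategic players. The state is the set $S\subseteq\mathcal U$ of those present, and absent players invest nothing. In state $S$, player $j\notin S$ arrives at rate $\lambda_j^{(S)}\ge0$, and player $j\in S$ departs at rate $\mu_j^{(S)}\ge0$. We call these rates *constant* if they do not depend on $S$, which is the setting of [1]. For a function $v$ on states, let

$$
(Qv)^{(S)}=\sum_{j\notin S}\lambda_j^{(S)}\big(v^{(S\cup\{j\})}-v^{(S)}\big)+\sum_{j\in S}\mu_j^{(S)}\big(v^{(S\setminus\{j\})}-v^{(S)}\big).
$$

The game ends when the problem is solved, and the winner receives $r>0$. Fixed players are always present, and their strength is $\ell>0$. We write $\Gamma$ for the total solving rate and $\pi_i$ for player $i$'s expected profit per unit time.

### 2.1 Scenario 1: Model

Players search separately. Player $i\in S$ chooses its solving rate $y_i\in[0,\bar y_i]$, where $0<\bar y_i<\infty$. It pays $K_i(y_i)$ per unit time, where $K_i\ge0$ is continuous and $K_i(0)=0$. The fixed players solve at rate $\ell$. Thus

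$$
\Gamma=\ell+\sum_{j}y_j,\qquad \pi_i=ry_i-K_i(y_i).
$$

If power $x$ costs $c_ix$ and yields rate $\gamma_ix^{\alpha_i}$, then $K_i(y)=c_i(y/\gamma_i)^{1/\alpha_i}$. Scenario 1 of [1] has $\alpha_i=1$ and $\gamma_i=\gamma$, with our $\ell$ standing for their $\gamma\ell$.

### 2.2 Scenario 2: Model

Power is pooled. Player $i\in S$ invests $x_i\ge0$ at unit cost $c_i>0$, and wins in proportion to its investment. For $\beta>0$ and $\alpha\in[0,1)$,

$$
\psi=\ell+\sum_jx_j,\qquad \Gamma=\beta\psi^\alpha,\qquad \pi_i=r\Gamma\frac{x_i}{\psi}-c_ix_i .
$$

Scenario 2 of [1] has $\alpha=0$.

### Expected Utility and Counting of Equilibria

Under a policy profile, player $i$'s expected utility $R_i=(R_i^{(S)})_S$ satisfies the recursion of [1, Eq. (1)], which reads

$$
(\Gamma-Q)R_i=\pi_i. \tag{1}
$$

As $\Gamma>0$, inspecting a state where $v$ is smallest gives the *minimum principle*: if $(\Gamma-Q)v\ge0$, then $v\ge0$, with $v^{(S)}>0$ in each state where the inequality is strict. In particular, (1) has a unique solution.

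For a state $S$ and a vector $R\in\mathbb R^n$, the *stage game* is the static game in which player $i$ receives $\pi_i-\Gamma R_i$, with $R$ held fixed.

**Lemma 1.** *A policy profile is an MPE if and only if, in each state $S$, it is a Nash equilibrium of the stage game with $R=R^{(S)}$. In an MPE, all utilities are non-negative.*

*Proof.* Let primes refer to a deviation by player $i$. By (1),

$$
(\Gamma'-Q)(R_i'-R_i)=(\pi_i'-\Gamma'R_i)-(\pi_i-\Gamma R_i).
$$

If the right side is non-positive in every state, then $R_i'\le R_i$ by the minimum principle. If some action makes it positive in a state, deviating in that state alone is profitable. Finally, never investing yields utility 0. ∎

For the rest of this section, let $r=1$, and assume the following property, which we verify wherever it is used.

**(P)** *Whenever all $R_i<1$, each stage game has a unique pure Nash equilibrium, and it is continuous in $R$.*

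Let $G_i^{(S)}(R)$ be the payoff of $i\in\mathcal U$ in that equilibrium. Put $d=1-\sum_iR_i$, and let $L=\Gamma-\sum_i\pi_i$. Then

$$
\sum_iG_i^{(S)}(R)=\Gamma d-L. \tag{2}
$$

There is $\delta\in(0,1)$ such that $L>\delta\Gamma$ for all actions. In Scenario 1, this holds because $L\ge\ell$ and $\Gamma$ is bounded. In Scenario 2, it holds because $L/\Gamma\ge\min\{1,\min_ic_i\ell^{1-\alpha}/\beta\}$.

For an array $\mathbf R=(R_i^{(S)})_{i,S}$, define

$$
F_i^{(S)}(\mathbf R)=G_i^{(S)}(R^{(S)})+(QR_i)^{(S)},\qquad
\Omega=\{\mathbf R: R_i^{(S)}>-\delta/n,\ d^{(S)}>\delta\ \ \forall i,S\}.
$$

On $\overline\Omega$, all coordinates are less than 1. Summing (1) over players gives $(\Gamma-Q)d=L>\delta\Gamma$, so $d>\delta$ under every profile. By Lemma 1, the MPE therefore correspond one-to-one to the zeros of $F$ with all coordinates less than 1. These zeros are non-negative and lie in $\Omega$.

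**Proposition 1.** *Assume (P).*

*(a) The map $-F$ has degree 1 on $\Omega$.*

*(b) Let $N$ be a norm on $\mathbb R^n$. For each $w\ne0$, let $p(w)$ satisfy $p(w)\cdot w=N(w)$ and $p(w)\cdot v\le N(v)$ for all $v$. Suppose that for every $S$, and every $R\ge0$ with $d>0$, all sufficiently small $w\neq0$ satisfy*

$$
d\;p(w)\cdot\big(G^{(S)}(R+w)-G^{(S)}(R)\big)+N(w)\sum_iG_i^{(S)}(R)<0. \tag{3}
$$

*Then there is exactly one MPE.*

*Proof.* (a) Let $\mathbf R\in\partial\Omega$. If $R_i^{(S)}=-\delta/n$, then $(QR_i)^{(S)}\ge0$. Also $G_i^{(S)}>0$, since investing nothing gives a positive stage payoff. So $-F_i^{(S)}$ and $R_i^{(S)}$ are both negative.

If instead $d^{(S)}=\delta$, then $(Qd)^{(S)}\ge0$. By (2), $\sum_iF_i^{(S)}=\Gamma\delta-L-(Qd)^{(S)}<0$. So $-\sum_iF_i^{(S)}$ and $\sum_iR_i^{(S)}$ are both positive.

In either case, $-tF(\mathbf R)+(1-t)\mathbf R\ne0$ for $t\in[0,1]$. Hence $-F$ has the degree of the identity.

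(b) Let $F(\mathbf R)=0$, and let $\mathbf w\ne0$ be a small array. Choose $S$ maximizing $N(w^{(S)})/d^{(S)}$, call the maximum $\kappa$, and put $p=p(w^{(S)})$. The function $S'\mapsto p\cdot w^{(S')}-\kappa d^{(S')}$ is non-positive and vanishes at $S$. Therefore

$$
p\cdot(Q\mathbf w)^{(S)}\le\kappa\,(Qd)^{(S)}=\kappa\sum_iG_i^{(S)}(R^{(S)}),
$$

where the equality uses $F(\mathbf R)=0$. Together with (3), this gives $p\cdot F^{(S)}(\mathbf R+\mathbf w)<0$.

Since $p\cdot w^{(S)}>0$, we get $-tF(\mathbf R+\mathbf w)+(1-t)\mathbf w\ne0$ for $t\in[0,1]$. So every zero of $-F$ is isolated and has index 1. By compactness the zeros are finitely many, and by (a) there is exactly one. ∎

Condition (3) involves neither arrival nor departure rates, which is why our uniqueness results hold for all such rates.

## 3 Scenario 1: Analysis of MPE

We first bound how strongly a player reacts to a change in its stake.

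**Lemma 2.** *Let $K=k^{8/7}$, where $k\ge0$ is continuous and convex on $[0,\bar y]$ and $k(0)=0$. For $u>0$, the function $uy-K(y)$ has a unique maximizer $y(u)$. The map $y(\cdot)$ is continuous and nondecreasing, and as $\varepsilon\to0$,*

$$
|y(u+\varepsilon)-y(u)|\le\frac{8K(y(u))}{u^2}|\varepsilon|+o(\varepsilon). \tag{4}
$$

*The maximum value $H(u)$ satisfies $H'(u)=y(u)$.*

*Proof.* Let $y$ and $\tilde y$ be maximizers for $u$ and $\tilde u$, where $u\le\tilde u$. Optimality gives

$$
y(\tilde u-u)\le H(\tilde u)-H(u)\le\tilde y(\tilde u-u), \tag{5}
$$

so $y\le\tilde y$ if $u<\tilde u$.

Suppose $y<\tilde y$, and let $a$ be the right derivative of $k$ at $y$. It is finite and non-negative, since $k$ is convex and nondecreasing. The one-sided optimality conditions and convexity give

$$
u\le u_0:=\tfrac87k(y)^{1/7}a,\qquad \tilde u\ge\tfrac87\big(k(y)+a(\tilde y-y)\big)^{1/7}a .
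$$

In particular, $k(y)>0$, $a>0$, and $(\tilde u/u_0)^7\ge1+a(\tilde y-y)/k(y)$. Since $a/k(y)=7u_0/(8K(y))$ and $u_0\ge u$, we obtain

$$
\tilde y-y\le\frac{8K(y)}{7u}\Big(\big(\tilde u/u\big)^7-1\Big).
$$

Taking $\tilde u=u$ proves uniqueness. The same bound gives continuity and (4). Then (5) gives $H'=y$. ∎

Next we construct the norm. With the $\ell^1$ norm, the factor $1/2$ below would be 1, and the argument would reach only the exponent $3/4$.

**Lemma 3.** *There are a norm $N$ on $\mathbb R^n$ and vectors $p=p(w)$ as in Proposition 1(b) such that $|p_i|\,|w_j|\le N(w)/2$ whenever $i\ne j$.*

*Proof.* For $n=1$, take the absolute value. Otherwise, let

$$
N(w)=\max_{i\ne j}\ \max_{0\le s\le1}\ e^{s/2}\Big[\big(1-\tfrac s2\big)|w_i|+\tfrac12|w_j|\Big].
$$

This is a norm, being a maximum of seminorms that vanishes only at 0.

Let $a\ge b$ be the two largest of the numbers $|w_i|$, with $a>0$. Since $1-s/2\ge1/2$, it is optimal to take $|w_i|=a$ and $|w_j|=b$. The derivative in $s$ is then $e^{s/2}(b-sa)/4$. So the maximum is at $s=b/a$, and $N(w)=ae^{s/2}$.

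Let $p$ have entries of size $e^{s/2}(1-s/2)$ and $e^{s/2}/2$ in these two positions, with the signs of $w$, and zeros elsewhere. Then $p\cdot w=N(w)$, and $p\cdot v\le N(v)$ for all $v$.

The first entry, times any other $|w_j|$, is at most $e^{s/2}(1-s/2)b=s(1-s/2)N(w)\le N(w)/2$. The second entry, times any $|w_j|$, is at most $e^{s/2}a/2=N(w)/2$. ∎

**Theorem 1.** *In Scenario 1, suppose that for every player*

$$
K_i(y)=b_iy+k_i(y)^{8/7},
$$

*where $b_i\ge0$, $b_i\ne r$, and $k_i\ge0$ is continuous and convex with $k_i(0)=0$. Then, for all arrival and departure rates, there is exactly one MPE.*

*In it, a player with $b_i>r$ never invests. A player with $b_i<r$ chooses, in each state $S\ni i$, the unique maximizer of $(r-R_i^{(S)})y-K_i(y)$. This maximizer is positive, and it equals $\bar y_i$ if $k_i=0$.*

*Proof.* Player $i$'s stage payoff is $(r-R_i)y_i-K_i(y_i)$ plus a term independent of $y_i$. If $b_i>r$ and $R_i\ge0$, its unique maximizer is 0. By Lemma 1, we may therefore restrict such players to the action 0.

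For each other player, divide its utility by $r-b_i$. This gives an equivalent *normalized game*, with reward 1 and costs $k_i^{8/7}/(r-b_i)$. We denote these costs by $K_i$ again. Lemma 2 applies to them, so (P) holds.

Fix $S$, and $R\ge0$ with $d>0$. Put $u_i=1-R_i$. Let $y_i(\cdot)$ and $H_i(\cdot)$ be as in Lemma 2, and let both be zero for absent or restricted players. Omitting the superscript $S$,

$$
G_i(R)=H_i(u_i)-R_i\Big(\ell+\sum_{j\ne i}y_j(u_j)\Big). \tag{6}
$$

By Lemma 2,

$$
G_i(R+w)-G_i(R)=-\Gamma w_i+R_i\sum_{j\ne i}\big(y_j(u_j)-y_j(u_j-w_j)\big)+o(|w|). \tag{7}
$$

Take $N=N(w)$ and $p=p(w)$ from Lemma 3, and write $K_j$ for $K_j(y_j(u_j))$. Using (4) and $\sum_{i\ne j}R_i=u_j-d$, we get

$$
\begin{aligned}
p\cdot\big(G(R+w)-G(R)\big)&\le-\Gamma N+\sum_j\frac{8K_j}{u_j^2}\sum_{i\ne j}R_i|p_i||w_j|+o(N)\\
&\le-\Gamma N+N\sum_j\frac{4K_j(u_j-d)}{u_j^2}+o(N).
\end{aligned}
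$$

Now $4d(u_j-d)\le u_j^2$. Also, by (2), $\sum_iG_i(R)=\Gamma d-\ell-\sum_jK_j$. So the left side of (3) is at most

$$
-\Gamma dN+N\sum_jK_j+N\Big(\Gamma d-\ell-\sum_jK_j\Big)+o(N)=-\ell N+o(N).
$$

This is negative for small $w\neq0$, and Proposition 1 gives exactly one MPE.

In this MPE, $u_i>0$. The normalized cost is $O(y^{8/7})$ near 0, so the maximizer is positive. If the normalized cost is zero, the maximizer is $\bar y_i$. ∎

Intuitively, extra effort by a player lowers its rivals' continuation utilities, which makes them work harder in turn. The strength of this feedback is bounded in terms of the player's own cost. That cost also reduces the total utility at stake, and at the exponent $7/8$ the two effects balance.

Theorem 1 covers rates $\gamma_ix^{\alpha_i}$ with linear costs whenever all $\alpha_i\le7/8$. It also covers a linear rate with any polynomial cost that has non-negative coefficients and $b_i\ne r$. Indeed, if $k$ and $\tilde k$ are convex and non-negative, so is $(k^{8/7}+\tilde k^{8/7})^{7/8}$.

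The equilibrium can be computed by iteration, and with constant rates it is monotone in the state.

**Proposition 2.** *Assume the hypotheses of Theorem 1, and consider the normalized game. Let*

$$
\rho=\max_i\frac{\bar y_i}{\bar y_i+\ell},\qquad \Lambda=\ell+\sum_j\Big(\bar y_j+\max_S\lambda_j^{(S)}+\max_S\mu_j^{(S)}\Big).
$$

*(a) The iterates of $\Phi(\mathbf R)=\mathbf R+F(\mathbf R)/\Lambda$ converge to the MPE utilities from every array with entries in $[0,\rho]$.*

*(b) If the arrival and departure rates are constant, then in the MPE, $R_i^{(S\cup\{j\})}\le R_i^{(S)}$ and $y_i^{(S\cup\{j\})}\ge y_i^{(S)}$ for all $i\ne j$ and $S\not\ni j$.*

*Proof.* (a) On this box, (6) shows that $G_i$ is nondecreasing in $R_j$ for $j\neq i$, and has derivative $-\Gamma$ in $R_i$. By the choice of $\Lambda$, the map $\Phi$ is order preserving.

We have $F\ge0$ at the constant array 0. At the constant array $\rho$, we have $F_i^{(S)}\le\bar y_i(1-\rho)-\rho\ell\le0$. So the iterates from these two arrays converge monotonically to zeros of $F$, which coincide by Theorem 1. All other iterates lie between them.

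(b) Suppose an array in the box satisfies all the stated inequalities on utilities. Fix $i\ne j$, and put $\Delta^{(S)}=R_i^{(S)}-R_i^{(S\cup\{j\})}\ge0$. Every rival of $i$ chooses at least as high a rate in $S\cup\{j\}$ as in $S$. So (6) gives

$$
G_i^{(S)}-G_i^{(S\cup\{j\})}\ge-\Big(\ell+\sum_h\bar y_h\Big)\Delta^{(S)}.
$$

Pairing the transitions of each player in the two states gives

$$
(QR_i)^{(S)}-(QR_i)^{(S\cup\{j\})}\ge-\sum_h(\lambda_h+\mu_h)\Delta^{(S)}.
$$

Hence $\Phi$ preserves the inequalities. They hold at 0, and so in the limit. The claim on rates follows because $y_i(\cdot)$ is nondecreasing. ∎

## 4 Scenario 2: Analysis of MPE

Here the players' investments need not be complements, and we use the $\ell^1$ norm. The following inequality does the main work.

**Lemma 4.** *Let $m_i\ge0$ for $i\in\mathcal U$, with $M=\sum_im_i<1$. Let $A\subseteq\mathcal U$, and let $s_0$ and $(s_i)_{i\in A}$ be non-negative with sum 1. Put*

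$$
\sigma=\sum_{i\in A}s_im_i,\qquad B=s_0+\sum_{i\in A}(1-m_i),\qquad T=M-\sigma+\sum_{i\in A}m_i(1-m_i).
$$

*Then $4(1-M)(T/B-m_j)\le1-\sigma$ for every $j\in A$.*

*Proof.* For any index $h$, the inequality of arithmetic and geometric means gives

$$
4(1-M)(M-m_h)\le(1-m_h)^2. \tag{8}
$$

We claim that for every $h\in A$,

$$
4(1-M)\Big[M-m_h+\sum_{i\in A}(m_i-m_j)(1-m_i)\Big]\le(1-m_h)\sum_{i\in A}(1-m_i). \tag{9}
$$

We bound the contributions to the left side one at a time.

- The term $M-m_h$ contributes at most $(1-m_h)^2$, by (8).
- For $i\notin\{h,j\}$, we have $m_i-m_j\le M-m_h$. By (8), this summand contributes at most $(1-m_h)(1-m_i)$.
- The summand $i=j$ is zero.
- If $h\ne j$, then $m_h-m_j\le M-m_j$. By (8) for $j$, the summand $i=h$ contributes at most $(1-m_h)(1-m_j)$.

Adding these proves (9).

Now average (9) over $h\in A$, with weight $s_h$ for $h\neq j$ and weight $s_j+s_0$ for $h=j$. The mean of $m_h$ is $\sigma+s_0m_j$. So the bracket becomes $T-m_jB$, and the right side is at most $(1-\sigma)B$. ∎

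**Theorem 2.** *In Scenario 2 with $0\le\alpha\le3/4$, there is exactly one MPE, for all arrival and departure rates. In it, player $i\in S$ invests*

$$
x_i^{(S)}=\frac{\psi^{(S)}}{1-\alpha}\max\Big\{1-\frac{\alpha R_i^{(S)}}{r}-\frac{c_i(\psi^{(S)})^{1-\alpha}}{r\beta},\,0\Big\}.
$$

*Proof.* By rescaling utilities and time, assume $r=\beta=1$. Put $\theta=\alpha/(1-\alpha)$.

*The stage game.* This step holds for every $\alpha\in[0,1)$. With $Y=\psi-x_i\ge\ell$, player $i$'s stage payoff is

$$
(1-R_i)\psi^\alpha-Y\psi^{\alpha-1}-c_ix_i .
$$

For $R_i<1$, this is strictly concave in $x_i$. In terms of the shares $s_i=x_i/\psi$ and $s_0=\ell/\psi$, the equilibrium conditions are therefore

$$
(1-\alpha)s_i=\max\{1-\alpha R_i-c_i\psi^{1-\alpha},0\}\quad(i\in S),\qquad \frac\ell\psi+\sum_{i\in S}s_i=1. \tag{10}
$$

The left side of the last equation decreases strictly in $\psi$, from $\infty$ to 0, so the solution is unique. Changing $R$ by $w$ changes $\ell/\psi$ by at most $\theta\|w\|_1$. Thus (P) holds, and $\psi$ is locally Lipschitz in $R$. The stated formula is (10).

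*Expansion of $G$.* Fix $S$, and $R\ge0$ with $d>0$. For $i\in\mathcal U$, put $m_i=\alpha R_i+(1-\alpha)s_i$. Then

$$
G_i(R)=\Gamma(s_im_i-R_i),\qquad 1-M=\alpha d+(1-\alpha)s_0>0 .
$$

For small $w$, let $A$ be the set of players who invest at $R+w$. For $i\in A$, the first entry of the maximum in (10) is non-negative at both $R$ and $R+w$, so $c_i\psi^{1-\alpha}=1-m_i$ at both. For $i\notin A$, we have $s_i=0$ at both.

Let $z$ be the change in $\log\psi$, and let $\Delta$ denote other changes. Up to $o(|w|)$, for $i\in A$,

$$
\Delta m_i=-(1-\alpha)(1-m_i)z,\qquad \Delta s_i=-\theta w_i-(1-m_i)z .
$$

The shares sum to 1 and $\Delta s_0=-s_0z$, so $z=-(\theta/B)\sum_{j\in A}w_j$, with $B$ as in Lemma 4. Substituting in the expression for $G_i$ gives

$$
\frac{\Delta G_i}{\Gamma}=-w_i-\theta m_iw_i\mathbf 1_{i\in A}+\frac{\theta m_ia_i}{B}\sum_{j\in A}w_j+o(|w|), \tag{11}
$$

where $a_i=2-s_i-m_i$ for $i\in A$, and $a_i=1$ otherwise. Note that $a_i\ge0$ and $\sum_im_ia_i=T$.

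*Verification of (3).* Take $N=\|w\|_1$ and $p_i=\operatorname{sign}(w_i)$. Since $\sum_iG_i(R)=\Gamma(d-1+\sigma)$, Equation (11) shows that the left side of (3), divided by $\Gamma$, is at most

$$
\sum_{j\in A}|w_j|\,\theta d\Big(\frac TB-m_j\Big)-(1-\sigma)N+o(N).
$$

Put $\eta=\alpha d/(1-M)\in[0,1)$. As $\alpha\le3/4$, we have $\theta d\le4\alpha d=4\eta(1-M)$. By Lemma 4, the last display is at most $-(1-\eta)(1-\sigma)N+o(N)$.

Both $\eta$ and $\sigma$ are less than 1 and independent of $w$. So (3) holds, and Proposition 1 completes the proof. ∎

At $\alpha=0$, the continuation utility drops out of the formula, and we recover [1, Prop. 3]. For $\alpha>0$, the entry condition also involves what the player expects to gain by letting the game continue.

## 5 Study of Examples

### 5.1 Effect of Arrival and Departure Rates

In Scenario 1, take one player with $r=\bar y=1$ and $K(y)=y^2/2$. If its utility when present is $V$, its utility when absent is $\lambda V/(\ell+\lambda)$. The equilibrium conditions are $y=1-V$ and $y^2/2=\kappa V$, where $\kappa=\ell+\ell\mu/(\ell+\lambda)$. Hence

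$$
y=\sqrt{\kappa^2+2\kappa}-\kappa .
$$

The investment rises with $\mu$ and, for $\mu>0$, falls with $\lambda$. So nonlinearity does make the MPE depend on these rates, as [1] suggested it might.

### 5.2 Multiple Equilibria

**Theorem 3.** *In each of the following settings, and for every $\alpha$ in the stated range, there is a two-player instance with positive arrival and departure rates that has more than one MPE.*

*(a) Scenario 1 with constant rates, a common cost $K$ such that $K^\alpha$ is convex, and $7/8<\alpha<1$.*

*(b) Scenario 1 with state-dependent departure rates, a common cost proportional to $y^{1/\alpha}$, and $7/8<\alpha<1$.*

*(c) Scenario 1 with constant rates, costs proportional to $y^{1/\alpha}$, and $16/17<\alpha<1$.*

*(d) Scenario 2 with state-dependent departure rates, equal costs, and $7/8<\alpha<1$.*

*Proof.* Let $r=1$ and $\theta=\alpha/(1-\alpha)$. In Scenario 1, take capacities so large that they do not bind for $u\le2$. The costs below then have unique maximizers that are smooth in $u\in(0,2)$, and (P) holds in all four cases. By Proposition 1(a), it suffices to find a zero of $F$ at which $\det(-DF)<0$, since such a zero has index $-1$.

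*Reduction to one state.* Begin with all arrival rates equal to zero. In states with at most one player, absent players have utility 0. A lone player $i$ solves a one-variable maximization problem, with value $V_i\in(0,1)$. If it never departs, then $V_i\to1$ as $\ell\to0$, as the action $\sqrt\ell$ shows.

Let $\mu_1,\mu_2$ be the departure rates in state $\{1,2\}$. The equations of this state are

$$
E_i(R):=G_i(R)+\mu_{3-i}(V_i-R_i)-\mu_iR_i=0,\qquad i=1,2 .
$$

In each example, player $i$ does not depart when alone if $\mu_{3-i}>0$. Below we exhibit a solution of the limiting system, with $\ell=0$ and $V_i=1$, at which $\det(-DE)<0$. The formulas for $E$ are smooth there, so such a solution persists for small $\ell>0$ by the implicit function theorem.

Fix such an $\ell$. The map $F$ is $C^1$ near the resulting zero, and $DF$ is block triangular over the states. By (7) and (11), the block of $-DF$ for a state with at most one player is triangular with positive diagonal. Hence $\det(-DF)<0$. By the implicit function theorem again, this persists when all zero rates are replaced by a small $\varepsilon>0$.

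In Scenario 1, Equation (7) gives

$$
\det(-DE)=D^2-R_1R_2\,y_1'(u_1)\,y_2'(u_2),\qquad D=\Gamma+\mu_1+\mu_2 .
$$

(a) Take no departures and $K(y)=\frac{2\alpha}3\max\{y-2\alpha+1,0\}^{1/\alpha}$. Then $y(u)=2\alpha-1+(3u/2)^\theta$. At $R_1=R_2=1/3$, we have $y_i=2\alpha$ and

$$
E_i=2\alpha-\tfrac{2\alpha}3-\tfrac{4\alpha}3=0 .
$$

Here $D=4\alpha$ and $y_i'=3\theta/2$. The determinant is $16\alpha^2-\theta^2/4$, which is negative exactly when $\alpha>7/8$.

(b) Take $K(y)=\frac{2\alpha}3y^{1/\alpha}$ and $\mu_1=\mu_2=2\alpha-1$, with no departure of a lone player. At $R_1=R_2=1/3$, we have $y_i=1$ and

$$
E_i=1-\tfrac{2\alpha}3-\tfrac23+\tfrac{2\alpha-1}3=0 .
$$

Again $D=4\alpha$ and $y_i'=3\theta/2$, so the determinant is the same.

(c) Take constant rates $\mu_1=0$ and $\mu_2=2\alpha-1$, and

$$
K_1(y)=\tfrac{2\alpha}3y^{1/\alpha},\qquad K_2(y)=\tfrac{2\alpha^2}{2-\alpha}\big(\tfrac y{2\alpha}\big)^{1/\alpha}.
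$$

At $R_1=1/3$ and $R_2=(1-\alpha)/(2-\alpha)$, we have $y_1=1$, $y_2=2\alpha$, $D=4\alpha$, and

$$
E_1=1-\tfrac{2\alpha}3-\tfrac{1+2\alpha}3+\tfrac{2(2\alpha-1)}3=0,\qquad E_2=2\alpha-\tfrac{2\alpha^2}{2-\alpha}-\tfrac{4\alpha(1-\alpha)}{2-\alpha}=0 .
$$

Since $y_i'=\theta y_i/u_i$, the determinant is $\alpha^2(16-\theta)$. It is negative exactly when $\alpha>16/17$.

(d) Take $\beta=1$, $c_i=2/3$ and $\mu_1=\mu_2=\alpha-1/2$, with no departure of a lone player. At $R_1=R_2=(3\alpha-1)/(6\alpha)$, Equation (10) gives $\psi=1$, $s_i=1/2$ and $m_i=1/3$. Hence

$$
E_i=\tfrac16-R_i+\big(\alpha-\tfrac12\big)(1-2R_i)=0 .
$$

In (11), we have $a_i=7/6$ and $B=4/3$. So $-DE$ has eigenvalues $2\alpha+\theta/3$ and $2\alpha-\theta/4$. Their product is negative exactly when $\alpha>7/8$. ∎

By (a), the exponent in Theorem 1 is optimal already under the constant rates of [1]. By (b), it is also optimal for pure power laws once departure rates may depend on the state.

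In (b) and (c), the multiplicity is created by the dynamics. To see this, freeze the set of players. With these costs and non-binding capacities, equilibrium requires

$$
\frac{y_i(u_i)}{\Gamma}=\frac{1-u_i}{1-\alpha u_i}.
$$

As $\Gamma$ rises, $u_i$ rises and this share falls. So the condition $\ell/\Gamma+\sum_iy_i/\Gamma=1$ has only one solution, for every $\alpha\in(0,1)$.

## 6 Future Work

Two gaps remain. In Scenario 2, we do not decide uniqueness for $3/4<\alpha\le7/8$, and our counterexamples above $7/8$ use state-dependent departure rates. In Scenario 1, if one requires both pure power laws and constant rates, the range $7/8<\alpha\le16/17$ is open. One could also study the Stackelberg problem proposed in [1], in which the system chooses the reward. Under the hypotheses of Theorems 1 and 2, the players' response to that choice is now well defined.
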